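# Regret Distribution at a Single Instance: A 1/e Law for Consistency with Light Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic bandits, low expected regret is known to force a heavy regret tail. The existing proofs assume the low expectation at one instance and find the heavy tail at another. We ask how much of this trade-off holds at one and the same instance. We first show that the expected regret and the whole regret tail of any policy are governed, up to constants, by one function per arm, which we call a quota, and that every quota is realized by a simple policy. As a consequence, one any-time policy beats the known frontier at every instance with a unique best arm, by a polynomial factor that cannot be improved. Logarithmic regret and a stretched-exponential tail can even hold together. When the $K$ means are i.i.d. from a continuous law, the largest share of instances on which this is possible is exactly $(1-1/K)^{K-1}$, which tends to $1/e$. We also characterize the sets on which the two properties can be prescribed, find the many-armed limit of the share for every smaller gain, and show that the share can vanish in linear bandits.

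## 1. Introduction

In the stochastic multi-armed bandit (MAB) problem, a decision maker chooses among $K$ arms with unknown mean rewards for $T$ periods. Performance is measured by regret, the loss relative to always pulling the best arm. Classical theory controls the expectation of regret (Lai and Robbins 1985, Lattimore and Szepesvári 2020). More recent work shows that the policies it favors incur linear regret with only polynomially small probability (Fan and Glynn 2021).

Simchi-Levi, Zheng and Zhu (2023), henceforth SZZ, determined the cost of removing this risk. If expected regret is $O(f(T))$ at every instance, then the probability of linear regret is at least $\exp(-O(f(T)))$, and their policies attain this rate. In particular, a policy that is consistent everywhere is light-tailed nowhere.

After their Corollary 1, SZZ record this conclusion with the expectation and the tail evaluated at the same instance. That form is valid in their setting, where a single $f$ serves all instances. The underlying argument, however, compares two different instances, and a decision maker only ever faces one. We therefore ask:

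> *Must expectation be traded against tail risk at the instance actually faced?*
>
> *On how many instances can one policy be both consistent and light-tailed?*

### 1.1 Our Contributions

1. We describe the achievable instance-dependent regret distributions up to constants. A *quota* specifies how often the other arms must be sampled before an arm with a given mean is pulled $n$ times. Expected regret is governed by the quota of the best arm, and the tail by the quotas of the suboptimal arms. Every policy obeys such lower bounds (Theorem 1), and a modification of UCB attains them (Theorem 2). This covers all regret thresholds, known and unknown horizons, and growth rates that vary between instances.

2. We give an any-time policy that lies strictly beyond the SZZ frontier at every instance with a unique best arm. Its log tail probability exceeds its expected regret in magnitude by a factor of order at least $T^{\alpha\Delta}$, where $T^\alpha$ is the worst-case regret and $\Delta$ is the gap. This exponent cannot be raised at one instance without being lowered at another (Theorem 3).

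3. We find exactly where consistency and light tails can be prescribed (Theorem 4). For i.i.d. means, the largest share of instances that can have both is $(1-1/K)^{K-1}$ (Theorem 5). On that share, one policy attains the Lai–Robbins constant together with the best tail exponent that its worst-case regret allows.

| Policy | Instances | Expected regret | $-\ln \mathbb P(\text{Regret}\ge cT)$ |
|---|---|---|---|
| SZZ, with fixed $0<b\le\alpha$ | all | $O(T^b)$ | $\Omega(T^b)$ |
| Theorem 3, with $b=\alpha(1-\theta_*)$ | all | $O(T^b)$ | $\Omega(T^{b+\alpha\Delta})$ |
| Theorem 5 | a share $(1-1/K)^{K-1}$ | $O(\ln T)$ | $\Omega(T^\alpha)$ |

*Table 1. Policies with worst-case expected regret $\tilde O(T^\alpha)$. Here $\theta_*$ is the best mean.*

### 1.2 Related Work

**Regret Tail of Bandit Algorithms.** Audibert, Munos and Szepesvári (2009) studied the deviations of UCB. Fan and Glynn (2021) found the tail of asymptotically optimal policies, and Panda and Agrawal (2026) treated nonparametric classes. Simchi-Levi, Zheng and Zhu (2022) proved that consistency excludes light tails. Gupta, Sethi and Agrawal (2026) control the tail through a forced-exploration schedule fixed in advance. In these works the order of expected regret is common to all instances. We use the same change-of-measure principle, but assume no such order.

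**Bandits with a Known Reward Level.** The closest earlier idea is due to Salomon and Audibert (2011). They identified the obstruction to concentration: an arm that has the same law in two instances and is optimal in only one. They obtained polynomial concentration when the instance is known to lie in a finite class without such a pair, or when the best mean is known. Knowledge of a reward level also permits bounded regret (Bubeck, Perchet and Rigollet 2013) and bounded *satisficing* regret (Michel, Hajiabolhassan and Ortner 2023), the latter even with a light tail (Feng, Ma and Zhu 2024).

In view of this work, good behavior is to be expected when a given threshold separates the best arm from the rest. Our threshold quota uses a statistic of the Salomon–Audibert form. To our knowledge, the new points are the characterization over all policies, the gain at every instance without side information, and the proof that no policy serves a larger share than a threshold does.

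**Other Connections.** Lattimore (2015) describes how worst-case expected regret can be shifted between arms. Theorem 4 parallels the $F_\sigma$ criterion of Dembo and Peres (1994) for hypothesis testing. Threshold calculations of the kind behind $(1-1/K)^{K-1}$ are classical in best-choice problems (Gilbert and Mosteller 1966).

### 1.3 Organization and Notation

Section 2 gives the model. Sections 3 and 4 contain the lower and upper bounds, Section 5 answers the two questions, and Section 6 treats extensions. Proofs are in the appendices.

We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $a_+=a\vee0$. An $F_\sigma$ set is a countable union of closed sets. Constants in statements about a fixed instance may depend on that instance.

## 2. The Setup

There are $K\ge2$ arms with means $\theta\in[0,1]^K$. Each arm has its own independent stream of i.i.d. rewards, and $\hat\theta_{j,n}$ is the average of the first $n$ rewards of arm $j$. The noise is $N(0,\sigma^2)$ with known $\sigma$. Theorem 2, and hence the guarantees for our explicit policies, needs only $\sigma$-sub-Gaussian noise, meaning $\mathbb E e^{y\epsilon}\le e^{y^2\sigma^2/2}$ for all real $y$.

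A *fixed-time* policy may depend on $T$, and an *any-time* policy may not. Either may use an independent random seed. Let $n_j(t)$ be the number of pulls of arm $j$ in the first $t$ periods. Put $\Delta_j=\max_k\theta_k-\theta_j$ and
$$R_T=\sum_j\Delta_j\,n_j(T),\qquad \bar R(T)=\sup_{\theta\in[0,1]^K}\mathbb E_\theta R_T .$$
Fix $\alpha\in[1/2,1)$. Following SZZ, a policy is *$\alpha$-optimal* if $\bar R(T)\le T^{\alpha+o(1)}$.

Let $\Theta$ be the set of $\theta\in(0,1)^K$ with a unique best arm. We denote that arm by $*$ and put $\Delta=\min_{j\ne*}\Delta_j$.

### 2.1 Expectation and Tail Risk at an Instance

For a policy and $\theta\in\Theta$, define
$$\beta(\theta)=\limsup_{T\to\infty}\frac{\ln(1+\mathbb E_\theta R_T)}{\ln T},$$
$$\gamma(\theta)=\sup\big\{g\in(0,1]:\ \text{for every }c>0,\ \ \mathbb P_\theta(R_T\ge cT)\le e^{-T^g}\text{ for all large }T\big\},$$
with $\sup\emptyset=0$. The policy is *consistent at $\theta$* if $\beta(\theta)=0$, and *light-tailed at $\theta$* if $\gamma(\theta)>0$. The SZZ frontier is the line $\gamma=\beta$, so we call $\gamma(\theta)-\beta(\theta)$ the *gain* at $\theta$.

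### 2.2 Quotas

A *quota* is a family of numbers $q_j(n,u)\in[0,n]$, indexed by arms $j$, integers $n\ge1$ and means $u\in[0,1]$. It must be nondecreasing in $n$ and satisfy, for some $\Lambda>0$,
$$\Big|\sqrt{q_j(n,u)}-\sqrt{q_j(n,v)}\Big|\le\Lambda\sqrt n\,|u-v|. \tag{1}$$
We set $q_j(0,u)=0$. Condition (1) reflects the precision with which $n$ samples reveal a mean.

## 3. Lower Bound: Every Policy Has a Quota

**Theorem 1.** *Let $\kappa=2+\sigma^{-2}$. For every policy and horizon $T\ge2$ there is a quota $q$, with $\Lambda=1/(\sqrt2\sigma)$, such that the following hold for all $\theta\in\Theta$ and all integers $1\le n\le T/2$.*

1. *(best arm) For all $x>0$,*
$$\mathbb E_\theta R_T\ge\frac{\Delta}{\kappa}\,q_*(n,\theta_*),\qquad \mathbb P_\theta(R_T<x)\le\exp\Big(\frac x\Delta-\frac{q_*(n,\theta_*)}\kappa\Big).$$
2. *(suboptimal arms) For all $j\ne*$,*
$$\mathbb P_\theta\big(n_j(T)\ge n\big)\ge e^{-\kappa q_j(n,\theta_j)}-e^{-n}.$$

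*If the policy is any-time, the same quota serves every $T$.*

The proof defines $q_j(n,u)$ through a Laplace transform of the number of pulls given to other arms before the $n$th pull of arm $j$. This transform is smooth in the mean of arm $j$, and it changes by at most a constant factor when the other means change.

**Corollary 1.** *For every policy there are functions $\phi_j:[0,1]\to[0,1]$, each a pointwise $\liminf$ of continuous functions, such that*
$$\beta(\theta)\ge\phi_*(\theta_*),\qquad\gamma(\theta)\le\min_{j\ne*}\phi_j(\theta_j)\qquad\text{for all }\theta\in\Theta. \tag{2}$$
*If the policy is $\alpha$-optimal, then $\phi_j\le\alpha$ on $(0,1)$.*

The familiar two-instance bound follows from (2):
$$\gamma(\theta)\le\beta(\tilde\theta)\quad\text{if the best arm of }\tilde\theta\text{ has the same mean in }\theta\text{ and is suboptimal there.} \tag{3}$$
At a single instance, the two inequalities in (2) concern different arms and different means. The next section shows that this freedom can be used in full.

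## 4. Upper Bound: Every Quota Has a Policy

Let $\ell_t=\ln(t\ln^2t)$. Empirical means are clipped to $[0,1]$ when they are arguments of a quota.

**Algorithm 1 (Quota-UCB).** Pull each arm once. In each period $t>K$, with $n_j=n_j(t-1)$, do the following.

1. Let the *leader* $i$ maximize $U_j(t)=\hat\theta_{j,n_j}+\sigma\sqrt{2\ell_t/n_j}$.
2. If every arm has at least $q_i(n_i,\hat\theta_{i,n_i})$ pulls, pull $i$. This is a *regular* pull.
3. Otherwise pull an arm with the fewest pulls. This is a *forced* pull.

The policy is any-time whenever its quota does not depend on $T$.

**Theorem 2.** *For any quota and any $T>K$, Quota-UCB has the following properties.*

1. *(worst-case scenario)*
$$\bar R(T)\le K+K\max_{j,u}q_j(T,u)+\sigma\sqrt{KT(8\ell_T+80)}.$$
2. *(instance-dependent scenario) Let $\theta\in\Theta$ and $r_T=q_*(T,\theta_*)+\ln T$. There is a constant $C$, depending only on $K,\sigma,\Lambda,\Delta$, such that $\mathbb E_\theta R_T\le Cr_T$ and, for every integer $n\ge Cr_T$,*
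$$\mathbb P_\theta(R_T\ge Kn)\le C\exp\Big(-\frac1C\min_{j\ne*}q_j(n,\theta_j)\Big).$$

For a quota that does not depend on $T$, and $0\le b<1$, taking $n=\lfloor cT/K\rfloor$ gives
$$q_*(n,\theta_*)=O(n^b),\quad\min_{j\ne*}q_j(n,\theta_j)=\Omega(n^g)\quad\Longrightarrow\quad\beta(\theta)\le b,\quad\gamma(\theta)\ge g. \tag{4}$$

Together, Theorems 1 and 2 show that only constants are lost by restricting attention to Quota-UCB.

**Corollary 2.** *For every $\alpha$-optimal policy $\pi$ there is an $\alpha$-optimal Quota-UCB policy $\pi'$, any-time if $\pi$ is, with the following property. For each $\theta\in\Theta$ there is a constant $C$ such that, for all large $T$ and all $x>0$,*
$$\mathbb E^{\pi'}_\theta R_T\le C\,\mathbb E^\pi_\theta R_T,\qquad\mathbb P^{\pi'}_\theta(R_T\ge Cx)\le C\,\mathbb P^\pi_\theta(R_T\ge x)^{1/C}.$$

**Remarks.**

1. **Known and unknown horizons.** The two instance-dependent entries of Table 1 in SZZ correspond to the quotas $n\wedge f(T)$ and $n\wedge f(n)$, which ignore $u$. By Corollary 2, the only benefit of knowing $T$ is, up to constants, that the quota may depend on it.

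2. **Why safety can be cheap.** A large quota at a suboptimal mean takes effect only after that arm has been pulled many times. It therefore costs little in expectation, while guarding against the event that produces the tail.

## 5. The Same Instance: How Much Can Be Gained

### 5.1 A Gain at Every Instance

Suboptimal arms have lower means than the best arm. A quota that decreases in $u$ therefore works in the favorable direction at all instances at once.

**Theorem 3.**

1. *Quota-UCB with $q_j(n,u)=n^{\alpha(1-u)}$ is any-time and $\alpha$-optimal. For every $\theta\in\Theta$ and $c>0$,*
$$\mathbb E_\theta R_T=O\big(T^{\alpha(1-\theta_*)}\big),\qquad\mathbb P_\theta(R_T\ge cT)\le\exp\big(-\Omega(T^{\alpha(1-\theta_*)+\alpha\Delta})\big).$$
*In particular, $\gamma-\beta\ge\alpha\Delta$ throughout $\Theta$.*
2. *If an $\alpha$-optimal policy has $\gamma-\beta\ge\alpha\Delta$ throughout $\Theta$, then equality holds throughout $\Theta$.*

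There is no conflict with SZZ. Their bound compares the tail at $\theta$ with expected regret at other instances, where this policy explores more.

### 5.2 Where Both Properties Can Hold

**Theorem 4.** *For any sets $\mathcal C,\mathcal L\subseteq\Theta$, the following are equivalent.*

1. *Some policy is consistent at every $\theta\in\mathcal C$ and light-tailed at every $\theta\in\mathcal L$.*
2. *There are $F_\sigma$ sets $B_1,\dots,B_K\subseteq[0,1]$ such that $\theta_*\notin B_*$ for all $\theta\in\mathcal C$, and $\theta_j\in B_j$ for all $\theta\in\mathcal L$ and $j\ne*$.*
3. *Some any-time, $1/2$-optimal policy has the property in statement 1.*

For example, let every $B_j$ be a meagre $F_\sigma$ set of full Lebesgue measure. The resulting policy is light-tailed at almost every instance and consistent at a topologically generic instance. The next result limits the overlap of the two sets.

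### 5.3 The Largest Share

Let $p_K=(1-1/K)^{K-1}$. For $\lambda\in(0,1)$, let $G_\lambda=\{\theta\in\Theta:\theta_*>\lambda>\max_{j\ne*}\theta_j\}$.

**Theorem 5.** *Let the means be independent, with atomless laws on $(0,1)$ and joint law $\nu$.*

1. *(limit) If the means are identically distributed, then every policy satisfies*
$$\nu(\beta\le\xi<\gamma)\le p_K\qquad\text{for every }\xi\in[0,1).$$
*In particular, it is both consistent and light-tailed on a share of at most $p_K$.*
2. *(attainment) There is $\lambda$ with $\nu(G_\lambda)\ge p_K$. Quota-UCB with*
$$q_j(n,u)=n^\alpha\wedge n(\lambda-u)_+^2 \tag{5}$$
*is any-time and $\alpha$-optimal. For every $\theta\in G_\lambda$ there is a constant $C$ such that*
$$\limsup_{T\to\infty}\frac{\mathbb E_\theta R_T}{\ln T}\le\sum_{j\ne*}\frac{2\sigma^2}{\Delta_j},\qquad\mathbb P_\theta(R_T\ge x)\le Ce^{-x^\alpha/C}\quad\text{for }T>K,\ x\ge C\ln T.$$

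**Remarks.**

1. **The other instances.** By (4), policy (5) is consistent when $\theta_*\ge\lambda$, and it has $\gamma\ge\alpha\ge\beta$ when $\theta_*<\lambda$. Every instance thus receives at least one of the two properties, and none falls behind the SZZ frontier.

2. **Average gain.** Integrating part 1 over $\xi\in[0,\alpha)$ gives $\int(\gamma-\beta)_+\,d\nu\le\alpha p_K$ for every $\alpha$-optimal policy. Policy (5) attains this value.

3. **Finite horizons.** The limit also holds at each horizon. For i.i.d. means, any policy, any $r>0$ and any $1\le n\le T/2$, we have
$$\nu\Big(\mathbb E_\theta R_T\le r\Delta\ \text{ and }\ \mathbb P_\theta(R_T\ge n\Delta)<e^{-\kappa^2r}-e^{-n}\Big)\le p_K. \tag{6}$$

## 6. Generalization and Extensions

### 6.1 Smaller Gains on Larger Shares

Let $z_0=0$ and $z_m=e^{z_{m-1}-1}$, so that $z_1=1/e$, $z_2\approx0.531$ and $z_3\approx0.626$. This is the probability that a critical Poisson branching process is extinct by generation $m$.

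**Theorem 6.** *Let the means be i.i.d. with an atomless law on $(0,1)$. Let $0<\varepsilon\le\alpha$ and $m=\lfloor\alpha/\varepsilon\rfloor$. Then*
$$z_m\le\sup_{\alpha\text{-optimal policies}}\nu(\gamma-\beta\ge\varepsilon)\le z_m+\frac{1+2\ln K}{K}.$$

With many arms, the best share is therefore a staircase in $\varepsilon$. Any gain above $\alpha/2$ is as hard to obtain as the full gain $\alpha$.

### 6.2 Extension to Linear Bandits

A linear bandit with a fixed finite action set is an MAB whose mean vector lies in a known affine subspace. Corollary 1 and Theorem 4 apply to it unchanged. The means are now dependent, and this can move the share in either direction. For two actions with means $1/2\pm\vartheta$, policy (5) with $\lambda=1/2$ has both properties whenever $0<|\vartheta|<1/2$. In high dimension, by contrast, the share can vanish.

**Proposition 1.** *Let action $a\in\{\pm1\}^d$ have mean $1/2+a^\top\vartheta/(2d)$, where $d\ge4$ and $\vartheta$ is uniform on $[-1,1]^d$. Let $\nu$ be the law of the means. There is a universal constant $C$ such that, for every policy and every $\xi\in[0,1)$,*
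$$\nu(\beta\le\xi<\gamma)\le C\sqrt{\ln d}\,/\,d.$$

We do not claim that this rate is sharp.

### 6.3 Implications for Standard Policies

Call a policy *invariant* if it treats the arms symmetrically and its choices are unchanged when a constant is added to all rewards. With random tie-breaking, UCB with a count-based bonus is invariant. This includes the MAB policies of SZZ.

**Proposition 2.** *An invariant policy has $\gamma(\theta)\le\beta(\theta')$ for all $\theta,\theta'\in\Theta$.*

For these policies the same-instance trade-off does hold. A symmetric policy can obtain a gain only by using the level of the rewards as well as their differences.

## 7. Conclusion

Expected regret is governed by how carefully a policy checks the best arm, and tail risk by how carefully it checks the others. The two conflict only because a mean that is best in one instance is suboptimal in another. This leaves room for a polynomial gain at every instance. For i.i.d. means, the conflict can be removed entirely on a share $(1-1/K)^{K-1}$ and on no larger share.

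Our converse results assume Gaussian noise and a unique best arm. The constants depend on the instance, and the worst-case tail bounds of SZZ are unaffected. The exact share in structured models remains open, including its order on the hypercube.

## Appendix A. Proofs for Section 3

The first lemma is the Gaussian case of the Harnack inequality of Wang (1997). We include its short proof.

**Lemma 1.** *Let $X\in[0,1]$ depend on the stream of arm $j$ only through its first $n$ rewards. If $\theta,\theta'$ differ only in coordinate $j$, then*
$$\sqrt{-\ln\mathbb E_\theta X}\le\sqrt{-\ln\mathbb E_{\theta'}X}+\sqrt{n/2}\;|\theta_j-\theta_j'|/\sigma .$$

**Proof.** Put $A=-\ln\mathbb E_\theta X$ and $D=n(\theta_j-\theta'_j)^2/(2\sigma^2)$. If $A=\infty$, then $X$ vanishes almost surely under both laws. If $D=0$ or $A\le D$, there is nothing to prove.

Otherwise let $\rho=\sqrt{A/D}>1$. The likelihood ratio $Z$ of the first $n$ rewards satisfies $\mathbb E_\theta Z^\rho=e^{\rho(\rho-1)D}$. By Hölder's inequality and $X\le1$,
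$$\mathbb E_{\theta'}X=\mathbb E_\theta[XZ]\le e^{-A(1-1/\rho)+(\rho-1)D}=e^{-(\sqrt A-\sqrt D)^2}.\qquad\square$$

Fix an arm $j$ and $1\le n\le T/2$. Let $S$ be the first period after which either arm $j$ has $n$ pulls or the other arms have $n$ pulls in total. Then $S\le2n-1$. Define
$$Y=S-n_j(S)\in[0,n],\qquad F_{j,n}(\theta)=-\ln\mathbb E_\theta e^{-Y}.$$

**Lemma 2.** *If $\theta,\theta'\in[0,1]^K$ and $\theta_j=\theta'_j$, then $F_{j,n}(\theta)\le\kappa F_{j,n}(\theta')$.*

**Proof.** Let $D=1/(2\sigma^2)$ and $\rho=\kappa/(\kappa-1)\le2$. Let $Z_t$ be the likelihood ratio of $\theta'$ to $\theta$ after $t$ periods. Pulls of arm $j$ do not change $Z_t$, and the other means differ by at most one. Hence
$$Z_t^\rho\exp\big(-\rho(\rho-1)D\,(t-n_j(t))\big)$$
is a $\mathbb P_\theta$-supermartingale. Optional stopping and Hölder's inequality with exponents $\rho$ and $\kappa$ give
$$\mathbb E_{\theta'}e^{-Y}=\mathbb E_\theta\Big[Z_Se^{-(\rho-1)DY}\cdot e^{-(1-(\rho-1)D)Y}\Big]\le\big(\mathbb E_\theta e^{-(\kappa-\rho D)Y}\big)^{1/\kappa},$$
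where we used $\kappa(\rho-1)=\rho$. Since $\kappa-\rho D\ge1$, the right side is at most $e^{-F_{j,n}(\theta)/\kappa}$. $\square$

**Proof of Theorem 1.** Let $q_j(n,u)$ be the value of $F_{j,n}$ when arm $j$ has mean $u$ and all other arms have mean zero. For an any-time policy this defines $q$ for all $n$, without reference to $T$. For a fixed-time policy, extend $q$ as a constant in $n$ beyond $\lfloor T/2\rfloor$.

The variable $Y$ lies in $[0,n]$, is nondecreasing in $n$, and uses at most $n$ rewards of arm $j$. So $q$ is a quota by Lemma 1. By Lemma 2,
$$q_j(n,\theta_j)/\kappa\le F_{j,n}(\theta)\le\kappa\,q_j(n,\theta_j). \tag{7}$$

1. For $j=*$ we have $R_T\ge\Delta Y$. Jensen's inequality gives $\mathbb E_\theta Y\ge F_{*,n}(\theta)$. Markov's inequality gives $\mathbb P_\theta(Y<x/\Delta)\le e^{x/\Delta-F_{*,n}(\theta)}$. Both claims now follow from (7).

2. If $Y<n$, then $n_j(T)\ge n_j(S)=n$. Hence
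$$e^{-\kappa q_j(n,\theta_j)}\le\mathbb E_\theta e^{-Y}\le\mathbb P_\theta(n_j(T)\ge n)+e^{-n}.\qquad\square$$

**Proof of Corollary 1.** Using the quota for horizon $T$, set
$$\phi_{j,T}(u)=\frac{\ln\big(1+q_j(\lfloor T/2\rfloor,u)\big)}{\ln T},\qquad\phi_j=\liminf_{T\to\infty}\phi_{j,T}.$$
Each $\phi_{j,T}$ is continuous by (1). Part 1 of Theorem 1 gives $\beta(\theta)\ge\phi_*(\theta_*)$. For each $u\in(0,1)$ some instance has best arm $j$ with mean $u$, so $\alpha$-optimality gives $\phi_j(u)\le\alpha$.

Now let $j\ne*$ and $\phi_j(\theta_j)<g<1$. For infinitely many $T$, part 2 gives
$$\mathbb P_\theta(R_T\ge\Delta T/3)\ge e^{-T^g/2}-e^{-\lfloor T/2\rfloor}>e^{-T^g}.$$
Thus $\gamma(\theta)\le g$, and so $\gamma(\theta)\le\phi_j(\theta_j)$. The case $\phi_j(\theta_j)=1$ is trivial. $\square$

## Appendix B. Proofs for Section 4

Ville's inequality, applied to the exponential supermartingale with parameter $\varepsilon/\sigma^2$, gives
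$$\mathbb P\big(\exists s\ge m:\ \hat\theta_{j,s}-\theta_j\ge\varepsilon\big)\le e^{-m\varepsilon^2/(2\sigma^2)}. \tag{8}$$
The same bound holds for downward deviations.

**Proof of Theorem 2.**

*Regular pulls.* This step is the standard UCB argument (Lattimore and Szepesvári 2020, Chapter 8). It allows ties, with $*$ any best arm. Let $M_j$ count the regular pulls of a suboptimal arm $j$, and let $0<\varepsilon<\Delta_j/2$. Such a pull in period $t$ requires $U_*(t)\le\theta_*-\varepsilon$ or $U_j(t)>\theta_*-\varepsilon$.

The expected number of periods of the first kind is at most
$$\sum_{t\ge3}e^{-\ell_t}\sum_{s\ge1}e^{-s\varepsilon^2/(2\sigma^2)}\le\frac1{\ln2}\cdot\frac{2\sigma^2}{\varepsilon^2}\le\frac{3\sigma^2}{\varepsilon^2}.$$
Pulls of the second kind occur at distinct counts $s$. Each has $\sigma\sqrt{2\ell_T/s}>\Delta_j-2\varepsilon$ or $\hat\theta_{j,s}>\theta_j+\varepsilon$. Therefore
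$$\mathbb EM_j\le\frac{2\sigma^2\ell_T}{(\Delta_j-2\varepsilon)^2}+\frac{5\sigma^2}{\varepsilon^2}. \tag{9}$$

**1. Worst-case scenario.** Taking $\varepsilon=\Delta_j/4$ in (9) gives $\Delta_j^2\,\mathbb EM_j\le\sigma^2(8\ell_T+80)$. Since $\sum_jM_j\le T$, the Cauchy–Schwarz inequality bounds the expected regret of regular pulls by $\sigma\sqrt{KT(8\ell_T+80)}$.

An arm is forced only while its count is below the leader's quota. It is therefore forced at most $\max_{j,u}q_j(T,u)$ times. The initial pulls cost at most $K$.

**2. Instance-dependent scenario.** Define
$$N=\max_{j\ne*}n_j(T),\qquad Q=\max_{s\le T}q_*(s,\hat\theta_{*,s}),\qquad W=\max_{s\le T}s(\hat\theta_{*,s}-\theta_*)^2.$$
By (1), monotonicity and a union bound,
$$Q\le2q_*(T,\theta_*)+2\Lambda^2W,\qquad\mathbb P(W>w)\le2Te^{-w/(2\sigma^2)}. \tag{10}$$
In particular, $\mathbb EW\le2\sigma^2(1+\ln2T)$.

Consider the largest suboptimal count, which equals one after the initial pulls. A forced pull of arm $k$ under a suboptimal leader $i$ has $n_k<q_i(n_i,\hat\theta_{i,n_i})\le n_i$, so it does not raise this count. A forced pull under leader $*$ can raise it only while it is below $Q$. Hence
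$$N\le1+Q+\sum_{j\ne*}M_j.$$
Together with (9), (10) and $R_T\le(K-1)N$, this gives $\mathbb EN\le Cr_T$ and $\mathbb ER_T\le Cr_T$.

For the tail, take $C$ so large that $n\ge Cr_T$ implies
$$n\ge4q_*(T,\theta_*),\qquad\sigma\sqrt{2\ell_T/n}\le\Delta/3,\qquad2T\le e^{n/(16\Lambda^2\sigma^2)}.$$
Fix $j\ne*$ and put $m=q_j(n,\theta_j)/4\le n$. Consider four events.

- (a) $Q\le n$. By (10), this fails with probability at most $e^{-n/(16\Lambda^2\sigma^2)}$.
- (b) $q_j(n,\hat\theta_{j,n})\ge m$. By (1), failure requires $\Lambda\sqrt n\,|\hat\theta_{j,n}-\theta_j|>\sqrt m$, which has probability at most $2e^{-m/(2\Lambda^2\sigma^2)}$.
- (c) $\hat\theta_{*,s}>\theta_*-\Delta/3$ for all $s\ge m$. By (8), this fails with probability at most $e^{-m\Delta^2/(18\sigma^2)}$.
- (d) $\hat\theta_{i,s}<\theta_i+\Delta/3$ for all $i\ne*$ and $s\ge n$. This fails with probability at most $Ke^{-n\Delta^2/(18\sigma^2)}$.

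Suppose all four hold. A suboptimal arm $i$ with at least $n$ pulls cannot lead while arm $*$ has at least $m$ pulls, because then $U_i<\theta_i+2\Delta/3\le\theta_*-\Delta/3<U_*$.

Now suppose that arm $j$ receives an $(n+1)$st pull. If the pull is regular, then $j$ leads, and by (b) arm $*$ has at least $m$ pulls. This is impossible. If the pull is forced, then every arm has at least $n$ pulls, so the leader is $*$. Its quota then exceeds $n$, contradicting (a).

Thus $\mathbb P(n_j(T)>n)\le Ce^{-q_j(n,\theta_j)/C}$. Since $R_T\ge Kn$ implies $N>n$, a union bound over $j$ completes the proof. $\square$

**Proof of Corollary 2.** Let $q$ and $\bar R$ belong to $\pi$. Let $\pi'$ use the quota
$$q'_j(n,u)=q_j(\lfloor n/2\rfloor,u)\wedge B,$$
where $B=\bar R(n)$ if $\pi$ is any-time and $B=\bar R(T)$ otherwise. By part 1 of Theorem 2, $\pi'$ is $\alpha$-optimal.

Apply part 1 of Theorem 1 with mean $u$ for arm $j$ and $u/2$ for the other arms, using horizon $2n$ in the any-time case. This gives
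$$q'_j(2n,u)\ge\frac u{2\kappa}\,q_j(n,u)\qquad(0<u<1,\ n\le T/2). \tag{11}$$

Fix $\theta\in\Theta$ and $j\ne*$, and obtain $\theta'$ by raising $\theta_j$ to one. Let $a=(1-\alpha)/2$. By Markov's inequality, $\mathbb P^\pi_{\theta'}(n_j(T)<T/2)\le T^{-a}\le1/2$ for large $T$. Lemma 1 applies to the indicator of $\{n_j(T)\ge n\}$ and, with $\theta$ and $\theta'$ exchanged, to that of its complement. It yields
$$\mathbb P^\pi_\theta(n_j(T)\ge n)\ge e^{-C_1n}\quad(1\le n\le T/2),\qquad\mathbb P^\pi_\theta\big(n_j(T)<\lfloor\tfrac12a\sigma^2\ln T\rfloor\big)\le T^{-a/4}. \tag{12}$$
Use part 2 of Theorem 1 when $\kappa q_j(n,\theta_j)\le n-1$, and the first bound in (12) otherwise. We obtain
$$\mathbb P^\pi_\theta(n_j(T)\ge n)\ge e^{-C_2(1+q_j(n,\theta_j))}\qquad(1\le n\le T/2). \tag{13}$$

Let $r_T=q'_*(T,\theta_*)+\ln T$. There is $c_1>0$ such that $\mathbb P^\pi_\theta(R_T\ge c_1r_T)\ge1/2$ for large $T$. This follows from part 1 of Theorem 1 when $q'_*(T,\theta_*)\ge\ln T$, and from the second bound in (12) otherwise. With Theorem 2 it proves the claim about expectations. It also proves the tail claim for $x\le c_1r_T$, by taking $C\ge2$.

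For $x>c_1r_T$, let $n=\lceil Ax\rceil$, where the constant $A\ge1/\Delta$ is large enough for the tail bound of Theorem 2 to apply at $2n$. If $2n>T$, then $\mathbb P^{\pi'}_\theta(R_T\ge2Kn)=0$. Otherwise Theorem 2, (11) and (13) give
$$\mathbb P^{\pi'}_\theta(R_T\ge2Kn)\le C\max_{j\ne*}\mathbb P^\pi_\theta(n_j(T)\ge n)^{1/C}\le C\,\mathbb P^\pi_\theta(R_T\ge x)^{1/C}.$$
Finally, $x\ge1$ for large $T$, so $2Kn\le Cx$ after enlarging $C$. $\square$

## Appendix C. Proofs for Section 5

**Proof of Theorem 3.**

1. The derivative of $\sqrt{q_j(n,u)}$ in $u$ is at most $n^{\alpha/2}\ln n=O(\sqrt n)$ in absolute value, so $q$ is a quota. Also $q_j(n,u)\le n^\alpha$ and $\min_{j\ne*}q_j(n,\theta_j)=n^{\alpha(1-\theta_*+\Delta)}$. Apply Theorem 2 with $n=\lfloor cT/K\rfloor$.

2. Fix $\theta\in\Theta$, a second-best arm $j$ and a small $\varepsilon>0$. Obtain $\theta^+$ by raising $\theta_j$ to $1-\varepsilon$. Obtain $\theta^-$ by lowering every mean other than $\theta_j$ to $\varepsilon$. By (3) and Corollary 1,
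$$\gamma(\theta^+)\le\beta(\theta),\qquad\gamma(\theta)\le\beta(\theta^-),\qquad\gamma(\theta^-)\le\alpha.$$
The three gains therefore sum to at most $\alpha$, while the three gaps sum to $1-2\varepsilon$. The hypothesis at $\theta^+$ and $\theta^-$ gives $\gamma(\theta)-\beta(\theta)\le\alpha\Delta+2\alpha\varepsilon$. Let $\varepsilon\to0$. $\square$

**Proof of Theorem 4.** Statement 3 clearly implies statement 1. Given statement 1, put
$$B_j=\{\phi_j>0\}=\bigcup_{k\ge1,\ T_0\ge2}\ \bigcap_{T\ge T_0}\{\phi_{j,T}\ge1/k\}.$$
These sets are $F_\sigma$, and (2) gives statement 2.

Given statement 2, write $B_j=\bigcup_{k\ge1}B_{j,k}$ with each $B_{j,k}$ closed. With $\operatorname{dist}(u,\emptyset)=\infty$, define
$$q_j(n,u)=\sup_{k\ge1}\ \max_{1\le s\le n}\Big(s^{1/(4k)}-\sqrt s\,\operatorname{dist}(u,B_{j,k})\Big)_+^2.$$
This is a quota with $\Lambda=1$, and it is at most $\sqrt n$. So Quota-UCB is any-time and $1/2$-optimal.

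If $u\in B_{j,k}$, then $q_j(n,u)\ge n^{1/(2k)}$. If $u\notin B_j$, fix any $k_0$. The terms with $k<k_0$ are bounded in $n$, because their distances are positive. The remaining terms are at most $n^{1/(2k_0)}$. Hence $q_j(n,u)=O(n^b)$ for every $b>0$. Now (4) gives statement 3. $\square$

**Lemma 3.** *Let the means be i.i.d. with continuous distribution function $H$. For any Borel sets $A_1,\dots,A_K$,*
$$\nu\big(\theta_*\in A_*\ \text{ and }\ \theta_j\notin A_j\text{ for all }j\ne*\big)\le p_K.$$

**Proof.** Let $u_j=\nu(\theta_j\notin A_j)$. The probability in question is at most
$$\sum_i\int_{A_i}\prod_{j\ne i}\big(H(y)\wedge u_j\big)\,dH(y)\le\sum_i\int_{u_i}^1\prod_{j\ne i}(x\wedge u_j)\,dx=:\Psi(u),$$
because $H(\theta_i)$ is uniform, $A_i$ has probability $1-u_i$, and the integrand is nondecreasing. The symmetric function $\Psi$ has continuous partial derivatives
$$\partial_i\Psi=-\prod_{j\ne i}(u_i\wedge u_j)+\sum_{k\ne i}\int_{u_i\vee u_k}^1\prod_{j\ne i,k}(x\wedge u_j)\,dx.$$

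Suppose $u_1\le u_2$, and compare $\partial_1\Psi$ with $\partial_2\Psi$. The subtracted product is no larger for $i=1$. The summands with $\{i,k\}=\{1,2\}$ coincide. For $k\ge3$, both the range and the integrand are at least as large for $i=1$. So $\partial_1\Psi\ge\partial_2\Psi$, and replacing two coordinates by their average cannot decrease $\Psi$.

A maximizer of $\Psi$ on $[0,1]^K$ with the smallest Euclidean norm therefore has equal coordinates. Finally, $\Psi(v,\dots,v)=Kv^{K-1}(1-v)\le p_K$. $\square$

**Proof of Theorem 5.**

1. Let $A_j=\{\phi_j\le\xi\}$. By (2), the set $\{\beta\le\xi<\gamma\}$ is contained in the event of Lemma 3. For (6), use $A_j=\{u:q_j(n,u)\le\kappa r\}$ and Theorem 1 in the same way.

2. Let $H_j$ be the distribution function of $\theta_j$. Choose $\lambda$ with $\prod_jH_j(\lambda)=(1-1/K)^K$. By the AM–GM inequality,
$$\nu(G_\lambda)=\prod_jH_j(\lambda)\cdot\sum_j\Big(\frac1{H_j(\lambda)}-1\Big)\ge\Big(1-\frac1K\Big)^K\frac K{K-1}=p_K.$$
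The function (5) is a quota with $\Lambda=1$, and it is at most $n^\alpha$. On $G_\lambda$ we have $q_*(T,\theta_*)=0$, and $q_j(n,\theta_j)\ge(\lambda-\theta_j)^2n^\alpha$ for $j\ne*$. Theorem 2 gives $\alpha$-optimality and, with $n=\lfloor x/K\rfloor$, the tail bound.

For the leading constant, we use the notation of Appendix B. The variable $Q$ is at most the last $s$ with $\hat\theta_{*,s}<\lambda$, taken as zero if there is none. This has finite mean by (8). Each arm is forced at most $Q\vee N^\alpha$ times, and $\mathbb EN^\alpha\le(\mathbb EN)^\alpha=O(\ln^\alpha T)$. Forced pulls thus contribute $o(\ln T)$. For regular pulls, divide (9) by $\ln T$, let $T\to\infty$, and then let $\varepsilon\to0$. $\square$

## Appendix D. Proofs for Section 6

**Proof of Theorem 6.** We use the identity
$$z_m=\max_{w\ge0}e^{-w}(w+z_{m-1}), \tag{14}$$
where the maximum is attained at $w=1-z_{m-1}$.

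*Lower bound.* We claim that there are thresholds $\lambda_1>\dots>\lambda_m$ with $\nu(\bigcup_lG_{\lambda_l})\ge z_m$. Put $w=1-z_{m-1}$ and choose $\lambda_1$ with $H(\lambda_1)^K=e^{-w}$. Then
$$\nu(G_{\lambda_1})=e^{-w}K(e^{w/K}-1)\ge we^{-w}.$$
With probability $e^{-w}$ all means lie below $\lambda_1$, and conditionally they are again i.i.d. and atomless. The claim follows by induction and (14).

Use the quota
$$q_j(n,u)=\max_{1\le l\le m}\big[n^{l\varepsilon}\wedge n(\lambda_l-u)_+^2\big].$$
It is at most $n^\alpha$, so the policy is $\alpha$-optimal. On $G_{\lambda_l}$, (4) gives $\beta\le(l-1)\varepsilon$ and $\gamma\ge l\varepsilon$.

*Upper bound.* Let $L_j=\lfloor\phi_j(\theta_j)/\varepsilon\rfloor\in\{0,\dots,m\}$. By (2), a gain of at least $\varepsilon$ requires $L_*<L_j$ for all $j\ne*$. In particular, $L_*\le m-1$.

Put $\eta=(\ln K)/K$, and call arm $j$ *high* if $H(\theta_j)>1-\eta$. The best arm fails to be high with probability $(1-\eta)^K\le1/K$. Let $a_{j,l}=\nu(j\text{ is high},\ L_j=l)$ and $w_l=\sum_ja_{j,l}$. By independence and $\sum_la_{i,l}=\eta$,
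$$\nu(\gamma-\beta\ge\varepsilon)\le\frac1K+\sum_{l=0}^{m-1}\sum_ia_{i,l}\prod_{j\ne i}\Big(1-\sum_{l'\le l}a_{j,l'}\Big)\le\frac1K+e^\eta\sum_{l=0}^{m-1}w_le^{-(w_0+\dots+w_l)}.$$
The last sum is at most $z_m$, by (14) and induction. Finally, $e^\eta z_m\le z_m+2\eta$. $\square$

**Proof of Proposition 1.** Let $y_k=|\vartheta_k|$ and $V=\sum_ky_k$. Define
$$f(a,v)=\mathbf 1\{\phi_a(1/2+v/(2d))\le\xi\}\quad\text{for }|v|\le d,$$
and $f(a,v)=0$ otherwise. By (2), the event $\{\beta\le\xi<\gamma\}$ requires that $a=\operatorname{sign}\vartheta$ be the only action with $f(a,a^\top\vartheta)=1$.

Let $h=\lfloor d/2\rfloor$. The density of a sum of $d-h$ independent uniform variables is at most $C/\sqrt d$. The joint density of $(y_1,\dots,y_h,V)$ therefore obeys the same bound. By Hoeffding's inequality, $V$ lies in $I=\{v:|v-d/2|\le\sqrt{d\ln d}\}$ except with probability $2d^{-2}$.

Let $i$ minimize $y_k$ over $k\le h$, and put $w=y_i$. Let $b$ be $\operatorname{sign}\vartheta$ with coordinate $i$ flipped. Then $b$ is uniform and independent of $y$. For $k\le h$, let $f_k(v)$ be $f(a,v)$ for the action $a$ obtained by flipping coordinate $k$ of $b$. Put $\bar f=\sum_{k\le h}f_k$. The event requires
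$$f_i(V)=1,\qquad f_k(V-2w-2y_k)=0\quad\text{for all }k\le h,\ k\ne i.$$

Fix $b,i,w$ and $V=v$. The admissible values of $y_k\in(w,1]$ have Lebesgue measure
$$1-w-\frac12\int_{v-2w-2}^{v-4w}f_k\ \le\ 1-\frac w2-\frac18\int_{v-2}^vf_k,$$
because the first integral is nonnegative and is at least $\int_{v-2}^vf_k-4w$. The product of these measures over $k\ne i$ is at most
$$\exp\Big(\frac14-\frac{(h-1)w}2-\frac18\int_{v-2}^v\bar f\Big).$$
Multiplying by $f_i(v)$, integrating over $w$ and summing over $i$ gives
$$\nu(\beta\le\xi<\gamma)\le\frac2{d^2}+\frac C{d^{3/2}}\,\mathbb E_b\int_I\bar f(v)\exp\Big(-\frac18\int_{v-2}^v\bar f\Big)dv.$$
On any interval $[v_0,v_0+2]$, the integrand is at most $\bar f(v)\exp(-\frac18\int_{v_0}^v\bar f)$, whose integral is at most $8$. The set $I$ is covered by $\lceil\sqrt{d\ln d}\,\rceil$ such intervals. $\square$

**Proof of Proposition 2.** For an invariant policy, $F_{j,n}(u,\dots,u)$ depends on neither $j$ nor $u$. By (7), it is within a factor $\kappa$ of $q_j(n,u)$. Hence all the functions $\phi_j$ equal one constant, and (2) places that constant between $\gamma(\theta)$ and $\beta(\theta')$. $\square$
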